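\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{tikz}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}

\title{Finiteness and universality of Markov bases for toric homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The toric homogeneous Markov chain model is used for conditional tests of time homogeneity from paths of length $T$ on $S$ states. Takemura and Hara found Markov bases for $S=2$ and for $T=3$, and conjectured that for fixed $S$ the complexity of a Markov basis is bounded in $T$. We prove a finiteness theorem for every $S$. There is a minimal Markov basis whose moves involve $O(S^3)$ distinct paths, whatever the length. After paths with equal sufficient statistics are identified, a Markov basis (not necessarily minimal) is listed for all large $T$ by finitely many rational functions whose exponents are polynomials in $T$. The maximum of the Markov degree and a constant depending on $S$ is eventually a computable quasi-polynomial. Conversely, the Graver basis of any matrix over $\Z[T]$ appears in the indispensable moves, for some fixed $S$ and all large $T$. We also decide the conjecture in its original terms of extended simple loops. It holds for $S\ge3$ if the loops may have integer coefficients and may cancel, and it fails for $S\ge225$ if either is forbidden.
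\end{abstract}

\section{Introduction}

Suppose that $N$ independent paths $\omega=(s_1,\dots,s_T)$, $T\ge3$, are observed on the state space $\cS=\{1,\dots,S\}$, $S\ge2$. The toric homogeneous Markov chain (THMC) model is
\begin{equation}
\label{eq:model}
p(\omega)\propto\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
with free nonnegative parameters. It is the smallest exponential family containing the homogeneous Markov chains. A Markov basis for it gives a conditional test of homogeneity by the method of Diaconis and Sturmfels \cite{ds}.

Takemura and Hara \cite{th} obtained such bases for $S=2$ and for $T=3$. Their two-state basis has one description for all $T\ge4$. They expected a bound on complexity, independent of $T$, for each $S$, and conjectured that moves made of at most $k_S$ ``extended simple loops'' suffice. Later descriptions concern small state spaces. Hara and Takemura \cite{ht} treated two states without initial parameters. For three states without initial parameters and self-loops, Haws, Mart\'{\i}n del Campo, Takemura and Yoshida \cite{hmty} bounded the degree by six, as conjectured in \cite{hmy}, and Nor\'en \cite{noren} showed that finitely many types of degree two moves suffice. For general state spaces, Gasbarra et al.\ \cite{gasbarra} recently gave families of binomial relations, which do not generate the ideal.

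In this paper we treat all $S$ and $T$. Theorem \ref{thm:main} gives a Markov basis whose moves involve $O(S^3)$ distinct paths. All but $O(S^2\log S)$ of the paths in a move repeat a single cycle, apart from a bounded number of transitions. For each $S$ one formula, with $T$ as a parameter, describes this basis for all lengths. The theorem allows forbidden transitions, so it covers higher order chains, and it also holds without initial parameters. For each of these models it gives an algorithm deciding whether the Markov degree is bounded in $T$.

The multiplicities of the paths in our moves are governed by linear equations whose coefficients are polynomials in $T$. Theorem \ref{thm:universal} shows that this cannot be avoided: every homogeneous system of such equations occurs in the THMC model with some fixed number of states. Theorem \ref{thm:loops} uses the two results to decide the conjecture on loops.

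We rely on several earlier ideas. Kuo \cite{kuo} showed that the polytope of the transition counts has a bounded number of vertices as $T$ grows. Our counting argument is that of Eisenbrand and Shmonin \cite{es}. Concentrating a solution on a few special columns is an idea from bin packing, due to Goemans and Rothvoss \cite{gr} and Jansen and Klein \cite{jk}. Quasi-polynomiality comes from a theorem of Bogart, Goodrick and Woods \cite{bgw}. They applied it in \cite{bgw2} to semigroups with a fixed number of generators, whereas here the number of generators grows with $T$. Rational functions were used to list the Gr\"obner basis of a single configuration in \cite{short}. Theorem \ref{thm:universal} is modeled on the universality theorem of De Loera and Onn \cite{do} for three-way tables, where the table grows with the integers to be represented.

Section \ref{sec:prelim} fixes notation and collects preliminary facts. We construct the Markov basis in Section \ref{sec:basis} and prove universality in Section \ref{sec:universal}. Section \ref{sec:loops} deals with extended simple loops. An example in Section \ref{sec:example} shows that for $S\ge7$ no formula of the same kind describes a whole minimal Markov basis. Section \ref{sec:discussion} contains some remaining questions.

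\section{Preliminaries on the THMC model}
\label{sec:prelim}

\subsection{Tables, fibers and moves}

Let $n_{ij}(\omega)$ be the number of transitions from $i$ to $j$ in $\omega$, and let $e_i$ be the $i$th unit vector. The {\em column} of $\omega$ is
\[
a(\omega)=(e_{s_1},n(\omega))\in\Z^D,\qquad D=S+S^2.
\]
A table $x$ of size $N$ is a multiset of $N$ paths. Its sufficient statistic $Ax$ is the sum of their columns, and $\cF_b=\{x\mid Ax=b\}$ is a fiber. The statistic determines the size. It also determines the frequencies of the terminal states, as we see by comparing the transitions into and out of each state. A move is an integer array $z=z^+-z^-$ with $Az=0$, and its degree is the size of $z^+$. A Markov basis is a set of moves which, used with either sign, connects every fiber. If the fiber of $z^+$ consists of the two tables $z^+$ and $z^-$, then every Markov basis contains $z$ or $-z$, and $z$ is called {\em indispensable}.

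In Sections \ref{sec:prelim} and \ref{sec:basis} the transitions may be restricted to the arcs of a directed graph $\Gamma$ on $\cS$. The arguments there remain valid if the first $S$ coordinates are deleted, which gives the model without initial parameters. From Section \ref{sec:universal} on we consider (\ref{eq:model}) with all transitions allowed.

Let $\cA_T$ be the set of distinct columns. Two paths with the same column differ by a degree one move. Hence a Markov basis for $\cA_T$ becomes one for the paths when we choose a path for each column and add the degree one moves. Minimality is preserved if we add only a spanning tree of degree one moves for each column. Until the end of Section \ref{sec:basis} we therefore regard tables as multisets of columns, and write $x(a)$ for the multiplicity of $a$.

Join two tables of $\cF_b$ if they have a column in common. We call the connected components of this graph the {\em components} of $\cF_b$. By Takemura and Aoki \cite{ta}, the minimal Markov bases are obtained exactly by choosing, in every fiber, differences of tables which link its components into a tree. Thus the largest degree $d(T)$ in a minimal Markov basis does not depend on the choice. It is the {\em Markov degree}.

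\subsection{Mixed and nearly periodic columns}

Let $n$ be a nonnegative integer matrix supported on $\Gamma$ with total $|n|=T-1$. By Euler's theorem, $(e_i,n)\in\cA_T$ if and only if the support of $n$ is a weakly connected graph containing $i$, and the vector of out-degrees minus in-degrees is $e_i-e_j$ for some $j$.

We identify a simple directed cycle $C$, possibly a self-loop, with the indicator of its arcs, so that $|C|$ is its length. A column $(e_i,n)$ is {\em mixed} if the arcs with $n_{jk}>S$ contain two different simple directed cycles. Otherwise it is {\em nearly periodic}. Put
\[
L=\mathrm{lcm}(1,\dots,S),\qquad W=S^4+S.
\]
Let $\cP$ be the set of pairs $(f,g)\in\Z^D\times\Z^D$ with all entries at most $LW$ in absolute value. This finite set does not depend on $T$.

\begin{lemma}
\label{lem:columns}
Let $a\in\cA_T$.
\begin{enumerate}
\item If $a$ is mixed, there is a nonzero integer vector $u$, supported on the transition coordinates and with entries in $[-S,S]$, such that $a+u$ and $a-u$ belong to $\cA_T$.
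\item If $a$ is nearly periodic, then $La=(T-1)f+g$ for some $(f,g)\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $C,C'$ are two cycles showing that $a$ is mixed, put $u=(0,|C'|C-|C|C')$. Adding $\pm u$ preserves nonnegativity, the support, the total and the differences of degrees. This proves the first part.

Let $a=(e_i,n)$ be nearly periodic. Erasing cycles from a path with this column, we write $n$ as a simple path plus a nonnegative circulation. From the circulation repeatedly subtract the largest possible multiple of a simple cycle. Each step removes an arc from its support, so we use at most $S^2$ cycles, all different. At most one of them has a coefficient above $S$. Hence $n=w+mC$ with $w\ge0$ and $|w|\le W$, where $m=0$ and $C$ is arbitrary if there is no such cycle. Since $m=(T-1-|w|)/|C|$, we can take $f=(0,LC/|C|)$ and $g=L(e_i,w)-|w|f$.
\end{proof}

\subsection{Definable families}

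A family of sets $X_T\subset\Z^r$, with $r$ fixed, is {\em definable} if it is given by one formula built from inequalities
\[
c_1(T)y_1+\dots+c_k(T)y_k\le c_0(T),\qquad c_0,\dots,c_k\in\Z[T],
\]
by Boolean operations and quantifiers over integer variables. The parameter $T$ is never quantified. These are the parametric Presburger families of \cite{bgw}. A function of $T$ is {\em eventually quasi-polynomial} if, for some modulus, it agrees with a polynomial for all large $T$ in each residue class.

\begin{proposition}[Bogart, Goodrick and Woods \cite{bgw}]
\label{prop:bgw}
Let $X_T\subset\Z_{\ge0}^r$ be a definable family of finite sets. Then $|X_T|$ is eventually quasi-polynomial. Moreover there is a modulus such that, for all large $T$ in each residue class,
\begin{equation}
\label{eq:gf}
\sum_{y\in X_T}\theta^y=
\frac{\sum_{i=1}^{I}c_i\,\theta^{q_i(T)}}{\prod_{j=1}^{J}(1-\theta^{r_j(T)})}.
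\end{equation}
Here $I$, $J$, the rational numbers $c_i$ and the polynomial vectors $q_i,r_j$ depend only on the residue class.
\end{proposition}

The quasi-polynomial can be computed from the formula; see also \cite{ms}. The largest value of a coordinate, say $y_1$, on $X_T$ is eventually quasi-polynomial as well, because it is the number of integers $k\ge1$ such that $k\le y_1$ for some $y\in X_T$.

\section{Markov basis for arbitrary state space and length}
\label{sec:basis}

Let $k_1$ and $k_2$ be the least positive integers such that
\begin{equation}
\label{eq:k}
2^{k_1}>(2k_1S+1)^{S^2},\qquad 2^{k_2}>(2k_2LW+1)^{2D}.
\end{equation}
Since $\log L=O(S)$, we have $k_1=O(S^2\log S)$ and $k_2=O(S^3)$.

Call a table {\em tame} if it has at most $k_1$ mixed columns, counted with multiplicity. A tame table is recorded by a nonnegative integer vector of fixed dimension, its {\em code}
\[
\bigl((\lambda_{f,g})_{(f,g)\in\cP},\ a_1,\dots,a_{k_1}\bigr).
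\]
Here $a_1,\dots,a_{k_1}$ are the mixed columns in lexicographic order, followed by zero vectors if necessary. We fix an ordering of $\cP$ and store the multiplicity of a nearly periodic column in $\lambda_{f,g}$ for the first pair $(f,g)$ that represents it in Lemma \ref{lem:columns}. The other $\lambda_{f,g}$ are zero. If both parts of a move are tame, its code is the pair of their codes.

\begin{theorem}
\label{thm:main}
Fix $S$ and $\Gamma$. For every $T\ge3$ there is a Markov basis $\cG_T$ for $\cA_T$, containing a minimal Markov basis $\cM_T$, with the following properties.
\begin{enumerate}
\item Each part of a move of $\cG_T$ has at most $k_1$ mixed columns, counted with multiplicity, and at most $k_2$ distinct nearly periodic columns.
\item The codes of the moves of $\cG_T$ form a definable family. So do the codes of the moves of $\cM_T$ of degree greater than $k_1$. In particular both are listed by formulas of the form (\ref{eq:gf}).
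\item The following are eventually quasi-polynomial in $T$, and the quasi-polynomials can be computed from $\Gamma$: the cardinality of $\cG_T$, its largest degree, the number of moves of degree greater than $k_1$ in a minimal Markov basis, and $\max\{d(T),k_1\}$.
\end{enumerate}
\end{theorem}

We first define the two bases. Order the columns lexicographically. For different tables of the same size, write $x\prec y$ if $x(a)>y(a)$ at the largest column $a$ where they differ. This is a total order, and it is preserved by adding a table to both sides. Let $x^*$ be the least table in the fiber of $x$, and call $x$ {\em standard} if $x=x^*$. Put
\[
\cG_T=\{x-x^*\mid x\text{ is not standard, but all its proper subtables are}\}.
\]
This is the reduced Gr\"obner basis for a reverse lexicographic order. It is finite by Dickson's lemma. Every nonstandard table contains such an $x$, and replacing $x$ by $x^*$ makes the table smaller. Hence $\cG_T$ is a Markov basis. The tables $x$ and $x^*$ have no common column, since removing one would leave a nonstandard proper subtable of $x$.

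Let $\cM_T$ consist of the moves $x-x^*$ in which $x$ is the least table of its component and $x\ne x^*$. These link the components of each fiber into a star, so $\cM_T$ is a minimal Markov basis. If a proper subtable of such an $x$ were not standard, replacing it by the standard one would give a smaller table sharing a column with $x$. Therefore $\cM_T\subset\cG_T$.

\begin{lemma}
\label{lem:standard}
A standard table has fewer than $k_1$ mixed columns, counted with multiplicity, and fewer than $k_2$ distinct nearly periodic columns.
\end{lemma}

\begin{proof}
Suppose that $x$ contains mixed columns $a_1,\dots,a_{k_1}$, and take $u_1,\dots,u_{k_1}$ from Lemma \ref{lem:columns}. Their subset sums take at most $(2k_1S+1)^{S^2}$ values, so two of these sums coincide by (\ref{eq:k}). Thus $\sum_h\epsilon_hu_h=0$ with $\epsilon_h\in\{0,\pm1\}$ not all zero. Let $a_l$ be a largest column with $\epsilon_l\ne0$. Changing the sign of $\epsilon$ if necessary, we may assume that $a_l+\epsilon_lu_l$ is larger than $a_l$. Replace $a_h$ by $a_h+\epsilon_hu_h$ whenever $\epsilon_h\ne0$. The new table $y$ is in the same fiber. One of the added columns is larger than all the removed columns, so $y\prec x$.

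Next suppose that $x$ contains $k_2$ distinct nearly periodic columns. The same count, applied to their pairs $(f,g)$, gives a nontrivial relation among these pairs with coefficients in $\{0,\pm1\}$. By Lemma \ref{lem:columns} the columns satisfy the same relation. It is therefore a move $z\ne0$ such that $x+z$ and $x-z$ are both tables, and one of them precedes $x$. In either case $x$ is not standard.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In a move $x-x^*$ of $\cG_T$, the table $x^*$ is standard and $x$ is a standard table with one column added. So part 1 follows from Lemma \ref{lem:standard}.

We turn to part 2. Euler's criterion is a finite disjunction of linear conditions, one for each choice of the support and the end states. Hence $\cA_T$ is definable. So are the set of mixed columns and the set of codes. For a tame table,
\begin{equation}
\label{eq:linear}
L\,Ax=\sum_{(f,g)\in\cP}\lambda_{f,g}\bigl((T-1)f+g\bigr)+L\sum_{h=1}^{k_1}a_h.
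\end{equation}
The essential point is that no two unknowns are multiplied in (\ref{eq:linear}). Thus $Ax=b$ is a definable relation between $b$ and the code of $x$. The multiplicity $x(a)$ is a definable function of $a$ and the code, by a finite distinction of cases. Quantifying over $a$, we see that the order $\prec$ and the inclusion of tame tables are definable.

By Lemma \ref{lem:standard}, the standard table of every fiber is tame. Hence a tame table is standard if and only if no tame table with the same statistic precedes it, which is a definable condition. Subtables of tame tables are tame. Therefore the definition of $\cG_T$ can be written with quantifiers over codes only, and $\cG_T$ is definable. Likewise
\[
Q_T=\{b\mid\cF_b\ne\emptyset\}=\{Ax\mid x\text{ is tame}\}
\]
is definable.

For $\cM_T$ we must express that two tables lie in the same component. Let $G_b$ be the graph whose vertices are the columns $a$ with $b-a\in Q_T$, where $a\ne a'$ are adjacent if $b-a-a'\in Q_T$. Thus two columns are adjacent exactly when they occur together in a table of $\cF_b$. It follows that two tables lie in the same component of $\cF_b$ if and only if their columns lie in the same connected component of $G_b$.

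Suppose that the tables of $\cF_b$ have size greater than $k_1$, and let $a$ be a vertex of $G_b$. The standard table of $\cF_{b-a}$ has size at least $k_1$, so it contains a nearly periodic column. Hence $a$ is equal or adjacent to a nearly periodic vertex. There are at most $|\cP|$ such vertices. A shortest path has at most three vertices that are equal or adjacent to any given vertex, so every shortest path of $G_b$ has at most $3|\cP|$ vertices. Connectivity in $G_b$ is therefore expressed by a fixed number of quantifiers. The least table of a component is tame, since it is standard or is a part of a move of $\cG_T$. So being the least table of a component is a definable condition in these fibers. This proves part 2.

The degree of a move is a definable function of its code. Part 3 now follows from Proposition \ref{prop:bgw} and the remarks after it.
\end{proof}

\section{Indispensable moves for large state spaces}
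\label{sec:universal}

A nonzero integer vector $y$ in the kernel of a matrix is {\em primitive} if the only integer vectors $y'$ of the kernel with every $y'_j$ between $0$ and $y_j$ are $0$ and $y$. The primitive vectors form the Graver basis.

\begin{theorem}
\label{thm:universal}
Let $M(T)$ be a matrix with $k$ columns and entries in $\Z[T]$. There are $S_0$ and $T_0$ with the following property. For all $S\ge S_0$ and $T\ge T_0$ there are paths $\omega_1,\dots,\omega_k\in\cS^T$ such that every primitive vector of $M(T)$ equals $(z(\omega_1),\dots,z(\omega_k))$ for an indispensable move $z$ of the THMC model.
\end{theorem}

For example, $M=(1,-f(T))$ shows that any integer polynomial $f(T)$ occurs as an entry of an indispensable move. The matrix $M=(1,1,-T)$ has the primitive vectors $(i,T-i,1)$, $0\le i\le T$. So even the number of moves of degree greater than $k_1$ in Theorem \ref{thm:main} can be unbounded.

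The proof needs two constructions.

\subsection{Fixing the end points of paths}

Let $H$ be a directed graph with two lists of pairs of vertices. In each {\em short pair} $(u_h,v_h)$, $h=1,\dots,r$, the distance from $u_h$ to $v_h$ is two. In each {\em long pair} $(u'_l,v'_l)$, the vertex $v'_l$ can be reached from $u'_l$, but not from any $u'_{l'}$ with $l'>l$. Let $3r+3\le t_0<T$.

We enlarge $H$ to a state space as follows. For the short pair $h$, add a line of $3h$ arcs through new states, from a state $\sigma_h$ to $u_h$. Add also a state $\tau_h$, the arc $v_h\to\tau_h$ and a self-loop at $\tau_h$. For the long pair $l$, add a line of $t_0$ arcs through new states, from $\sigma'_l$ to $u'_l$. Any further states remain unused.

A path of the short pair $h$ starts at $\sigma_h$, goes from $u_h$ to $v_h$ in two steps, enters $\tau_h$ and stays there. A path of the long pair $l$ starts at $\sigma'_l$ and continues from $u'_l$ to $v'_l$ by a walk of $T-1-t_0$ arcs in $H$. We call all these paths {\em admissible}.

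\begin{lemma}
\label{lem:admissible}
If a table consists of admissible paths, so does every table in its fiber. An integer array on the admissible paths is a move if and only if its values sum to zero over the paths of each pair and it gives total count zero to each arc of $H$.
\end{lemma}

\begin{proof}
Let $x$ consist of admissible paths, and let $y$ be in its fiber. Then $y$ uses only the arcs above and has the same initial and terminal frequencies as $x$. In particular, the same number $N_h$ of its paths start at $\sigma_h$ and end at $\tau_h$.

Suppose inductively that the paths of $y$ starting at $\sigma_1,\dots,\sigma_{h-1}$ are admissible. Any other path of $y$ needs at least $3h+3$ transitions to reach $\tau_h$, with equality only for a path of the pair $h$. The self-loop at $\tau_h$ occurs $N_h(T-1-(3h+3))$ times in $x$, hence in $y$. So equality holds for all $N_h$ paths ending at $\tau_h$, and these exhaust the paths starting at $\sigma_h$.

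The remaining paths go from the states $\sigma'_l$ to the distinct states $v'_l$. Those ending at $v'_1$ must start at $\sigma'_1$, and they exhaust the paths starting there. Continuing with $l=2,3,\dots$ proves the first statement. The second holds because, outside $H$, all paths of one pair use the same arcs equally often, and different pairs have different initial states.
\end{proof}

\subsection{Wires and multiplication}

We build $H$ from disjoint {\em upper} and {\em lower} pieces. All arcs between pieces will go from an upper piece to a lower one. A {\em diamond} is a graph $E\to p\to F$, $E\to p'\to F$. Its integer circulations, with signs allowed, are the multiples of $\langle p,p'\rangle$, the route through $p$ minus the route through $p'$.

We use two special pieces. The upper piece $U$ is a diamond from $s$ to $e$ with middle vertices $c,c'$, together with disjoint directed cycles $C$ and $C'$ of length four, attached at $c$ and $c'$. The lower piece $V$ is a diamond from $E$ to $F$ with middle vertices $p,p'$, together with arcs $F\to q\to E$. It has the directed cycles $K=EpFq$ and $K'=Ep'Fq$, and $K-K'=\langle p,p'\rangle$.
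\begin{center}
\begin{tikzpicture}[>=stealth]
\node at (-1,0) {$U$:};
\node (s) at (0,0) {$s$}; \node (c) at (1.3,0.5) {$c$};
\node (d) at (1.3,-0.5) {$c'$}; \node (e) at (2.6,0) {$e$};
\draw[->] (s)--(c); \draw[->] (s)--(d); \draw[->] (c)--(e); \draw[->] (d)--(e);
\draw[->] (c) to[loop above] node {$C$} (c);
\draw[->] (d) to[loop below] node {$C'$} (d);
\node at (4.6,0) {$V$:};
\node (E) at (5.6,0) {$E$}; \node (p) at (6.9,0.5) {$p$};
\node (r) at (6.9,-0.5) {$p'$}; \node (F) at (8.2,0) {$F$};
\node (q) at (6.9,-1.4) {$q$};
\draw[->] (E)--(p); \draw[->] (E)--(r); \draw[->] (p)--(F); \draw[->] (r)--(F);
\draw[->] (F) to[bend left] (q); \draw[->] (q) to[bend left] (E);
\end{tikzpicture}
\end{center}

Let $Y$ be a diamond or a directed cycle of length four in an upper piece. We also write $Y$ for a chosen generator of its circulations. A {\em wire} is an isomorphism $\phi$ from $Y$ onto a subgraph of a lower piece. For a wire we add the arcs $v\to\phi(v)$, $v\in Y$, and declare $(v,\phi(w))$ a short pair for every arc $v\to w$ of $Y$.

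Two pieces will be joined by at most one wire, except that a copy of $U$ is joined to its own copy of $V$ by two wires, $C\to K$ and $C'\to K'$. Since $C$ and $C'$ are disjoint and no arc joins them, in all cases the pair $(v,\phi(w))$ is at distance two and has exactly two shortest routes,
\[
v\to w\to\phi(w)\quad\text{(upper)},\qquad
v\to\phi(v)\to\phi(w)\quad\text{(lower)}.
\]
A move on admissible paths takes opposite values $\zeta_{vw}$ and $-\zeta_{vw}$ on these routes. The arc $w\to\phi(w)$ belongs to this wire only, and our long pairs will not use it. Its count is $\sum_v\zeta_{vw}-\sum_v\zeta_{wv}$. These counts all vanish if and only if $\zeta$ is a circulation, that is, $\zeta=\xi Y$ for an integer $\xi$. We call $\xi$ the {\em value} of the wire. The wire then contributes $\xi Y$ to the arc counts of the upper piece and $-\xi\phi(Y)$ to those of the lower piece.

Now let
\begin{equation}
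\label{eq:T}
T=t_0+4m+3,\qquad m\ge1,
\end{equation}
and declare $(s,e)$ a long pair in each copy of $U$. Its walks have $4m+2$ arcs. There are exactly two of them, which go $m$ times around $C$ and $m$ times around $C'$. Values $\lambda$ and $-\lambda$ on these contribute
\begin{equation}
\label{eq:long}
\lambda\bigl(\langle c,c'\rangle+mC-mC'\bigr).
\end{equation}
Hence the counts on $C$ and $C'$ vanish if and only if the wires $C\to K$ and $C'\to K'$ have the values $-m\lambda$ and $m\lambda$. In that case the two wires contribute
\begin{equation}
\label{eq:times}
m\lambda\,\langle p,p'\rangle
\end{equation}
to $V$. This is how we multiply by $m$.

\subsection{Proof of Theorem \ref{thm:universal}}

First consider a matrix $R$ whose entries are the symbols $0,\pm1,\pm m$, with at least two nonzero entries in each column. For row $i$ take a diamond $\Omega_i$ as an upper piece. For a column with $\nu$ nonzero entries take a lower piece with arcs $E\to p_l\to F$, $l\in\Z/\nu\Z$. Assign the diamond $\langle p_l,p_{l+1}\rangle$ to the $l$th nonzero entry and call it the port of that entry. Each port will receive one wire. The counts in the piece of column $j$ then vanish if and only if all these wires have the same value, which we denote by $y_j$.

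If $R_{ij}=\pm1$, put a wire from $\pm\Omega_i$ to the port. Either sign is available, because we can exchange the middle vertices of a diamond. This wire contributes $R_{ij}y_j\Omega_i$ to row $i$.

If $R_{ij}=\pm m$, take new copies of $U$ and $V$ with their two wires and the long pair $(s,e)$. Add a wire from $\langle c,c'\rangle$ to the port, and a wire from $\mp\Omega_i$ to $\langle p,p'\rangle$. By (\ref{eq:long}), the counts on the diamond of $U$ vanish if and only if $\lambda=-y_j$. By (\ref{eq:times}), the counts on $V$ then vanish if and only if the last wire has the value $-my_j$. Its contribution to row $i$ is again $R_{ij}y_j\Omega_i$.

Different long pairs lie in different upper pieces, so Lemma \ref{lem:admissible} applies. The counts on the diamonds $\Omega_i$ vanish if and only if $Ry=0$. Thus the moves on admissible paths correspond bijectively and linearly to the integer vectors $y$ with $Ry=0$. For each $j$ there is a pair on whose two paths the move takes the values $y_j$ and $-y_j$. Let $\omega_j$ be the first of these paths.

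Let $y$ be primitive and let $z$ be its move. By Lemma \ref{lem:admissible}, any table in the fiber of $z^+$ is $z^+-z'$, where $z'$ is the move of some $y'$. Nonnegativity on the pair of $\omega_j$ says that $y'_j$ lies between $0$ and $y_j$. Hence $y'=0$ or $y'=y$, and $z$ is indispensable.

It remains to pass from $M$ to $R$. Fix $t_0$ and write $T$ as in (\ref{eq:T}). The linear forms $M(T)y$ can be computed from $y_1,\dots,y_k$ by steps of three kinds: copying a variable, adding or subtracting two different variables, and multiplying a variable by $m$. Using the binary expansion of $t_0+3$, we need $O(\log t_0)$ steps, with a constant depending only on $M$. Introduce a new variable and an equation for each step, and add equations setting the results to zero. Copy every input at least once and write every equation twice.

This gives a matrix $R$ of the above form. Projection onto the first $k$ coordinates is a bijection from its integer kernel to that of $M(T)$. Therefore primitive vectors of $M(T)$ lift to primitive vectors of $R$. The graph $H$ does not depend on $m$ and has $r=O(\log t_0)$ short pairs. So $3r+3\le t_0$ holds if $t_0$ is large. Four consecutive large values of $t_0$ cover all large $T$, and we let $S_0$ be the largest of the four numbers of states. \qed

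\section{The conjecture on extended simple loops}
\label{sec:loops}

Following \cite{th}, consider the graph with nodes $(i,t)$ and an edge from $(i,t)$ to $(j,t+1)$ for all $i,j$ and $t<T$. Let $[\omega]$ be the indicator of the edges of a path. The edge array of a move is $[z]=\sum_\omega z(\omega)[\omega]$. Its nonzero edges, with their signs, form the {\em edge-sign pattern graph} of $z$. An {\em extended simple loop} is a cycle without repeated nodes, regarded as the array with $+1$ on the edges traversed forward in time and $-1$ on those traversed backward.

The conjecture of \cite[Section 6]{th} asks for a Markov basis in which every $[z]$ is a sum of at most $k_S$ extended simple loops. It is stated informally there, for loops of the edge-sign pattern graph. One can weaken it in two ways: by counting a repeated loop only once, or by allowing arbitrary loops, which may cancel each other. We show that both changes are needed, and that together they suffice.

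\begin{theorem}
\label{thm:loops}
\begin{enumerate}
\item For all $S\ge3$ and $T\ge3$ there is a Markov basis in which every $[z]$ is an integer linear combination of at most $4(k_1+k_2)=O(S^3)$ extended simple loops.
\item Let $S\ge225$, $T\ge37$ and $m=\lfloor(T-33)/4\rfloor$. There is an indispensable move $z$ such that $[z]$ is neither a sum of fewer than $m$ extended simple loops, nor a linear combination of fewer than $m$ extended simple loops of its edge-sign pattern graph.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the basis of Theorem \ref{thm:main} together with the degree one moves. Each move $z$ involves at most $2(k_1+k_2)$ paths. For $\omega=(s_1,\dots,s_T)$ put $\bar\omega=(s_1,1,\dots,1,s_T)$. Since $S\ge3$, there is a path $\omega'$ with the same end states which differs from both $\omega$ and $\bar\omega$ at all times $2,\dots,T-1$. Then $[\omega]-[\omega']$ and $[\omega']-[\bar\omega]$ are extended simple loops. A move preserves the initial and terminal frequencies, so $\sum_\omega z(\omega)[\bar\omega]=0$. Hence
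\[
[z]=\sum_\omega z(\omega)\bigl([\omega]-[\omega']\bigr)
+\sum_\omega z(\omega)\bigl([\omega']-[\bar\omega]\bigr),
\]
which proves part 1.

For part 2, let $H$ consist of $U$ and $V$ with the wires $C\to K$ and $C'\to K'$. Take $(s,e)$ as a ninth short pair. Take $(s,e)$ and $(F,E)$, in this order, as long pairs. By (\ref{eq:T}) we have $30\le t_0\le33$. We use $15$ states in $H$, $135+9$ for the short pairs and at most $66$ for the long pairs, so at most $225$ in all. A path of the pair $(F,E)$ goes from $F$ through $q$ to $E$ and then makes $m$ rounds, each along $K$ or $K'$.

Let $x$ be the table with the following admissible paths:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item one path of the long pair $(s,e)$, around $C$;
\item one path of the short pair $(s,e)$, through $c'$;
\item $m$ copies of the lower route for each pair of the wire $C\to K$;
\item $m$ copies of the upper route for each pair of the wire $C'\to K'$;
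\item one path of the pair $(F,E)$, always along $K'$.
\end{itemize}
Let $y$ be in the fiber of $x$, and apply Lemma \ref{lem:admissible} to $x-y$. The value $\lambda$ in (\ref{eq:long}) is $0$ or $1$. It determines the route of the short pair $(s,e)$ and the values of both wires. By (\ref{eq:times}), the last path of $y$ passes through $p$ exactly $m\lambda$ times, so that path is determined too. For $\lambda=0$ we get $x$. For $\lambda=1$ we get the table in which every choice in the list is reversed. The difference $z$ of these two tables is therefore indispensable.

Different short pairs cross $H$ at different times, all before the long pairs enter it. So an edge on a route of a wire has the value $\pm m$ in $[z]$. Since loops have entries in $\{0,\pm1\}$, a sum representing $[z]$ has at least $m$ terms.

The two paths of the pair $(F,E)$ cancel on every passage $F\to q\to E$ and differ in $m$ diamonds. No other path is in $V$ at those times. These diamonds are therefore $m$ connected components of the edge-sign pattern graph. A loop of this graph lies in one component, so at least $m$ such loops are needed, whatever their coefficients.
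\end{proof}

The move in part 2 has degree $8m+3$. Hence for $S\ge225$ the Markov degree $d(T)$ itself is eventually quasi-polynomial, by Theorem \ref{thm:main}.

\section{An example with seven states}
\label{sec:example}

Theorem \ref{thm:main} describes all of $\cG_T$, but describes $\cM_T$ only above the degree $k_1$. The following fibers of size four show that some such restriction is necessary.

Let $\alpha,\beta$ be positive integers with $2(\alpha+\beta)\le T-2$, and put $n=T-3$. In the statistic $b(\alpha,\beta)$, two paths start at state 1 and two at state 2. The transition counts are as follows, and all others are zero.
\begin{center}
\begin{tabular}{c|cccccc}\hline
transition & $13,14,23,24,56,57$ & $35,45$ & $11,22,33$ & $44$ & $66$ & $77$\\ \hline
count & $1$ & $2$ & $n$ & $n-\alpha-\beta$ & $\alpha-1$ & $\beta-1$\\ \hline
\end{tabular}
\end{center}

\begin{proposition}
\label{prop:gcd}
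Let $S\ge7$. Every minimal Markov basis has exactly $\gcd(\alpha,\beta)-1$ moves with $Az^+=b(\alpha,\beta)$. Consequently, for no choice of minimal Markov bases do the moves of degree four, written as lists of eight columns, form a definable family.
\end{proposition}

\begin{proof}
A table of the fiber has one path $\omega_{ij}$ for each $i\in\{1,2\}$ and $j\in\{3,4\}$. This path stays at $i$, moves to $j$, stays there and moves to 5. Two of the paths end at 5. One continues to 6 with a tail of $\alpha$ transitions, and one to 7 with a tail of $\beta$ transitions. Let $t_{ij}$ be the length of the tail of $\omega_{ij}$, and let $u_{ij}$ and $v_{ij}$ count its self-loops at $i$ and at $j$. Then $u_{ij}+v_{ij}+t_{ij}=n$. With $w=v_{14}$, the prescribed counts give
\[
u_{13}=w+t_{14},\qquad v_{23}=w+t_{14}+t_{13},\qquad v_{24}=n-\alpha-\beta-w.
\]
The tables thus correspond to an arbitrary assignment of the tails together with an integer $0\le w\le n-\alpha-\beta$.

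By these equations each path determines $w$ modulo $\gcd(\alpha,\beta)$. So this residue is constant on a component. Conversely, for fixed $w$ we can permute the tails while keeping $\omega_{14}$ or while keeping $\omega_{24}$. These permutations generate the symmetric group on the four paths, so all tables with the same $w$ lie in one component. A table with parameter $w$, $t_{14}=\alpha$ and $t_{13}=0$ shares $\omega_{13}$ with a table with parameter $w+\alpha$ and $t_{14}=t_{13}=0$. The same holds for $\beta$. Hence we can change $w$ by $\pm\alpha$ or $\pm\beta$ within its range.

This range contains $\{0,\dots,\alpha+\beta-1\}$, and any $w$ can be brought into that set by subtracting $\alpha$ repeatedly. There the steps $+\alpha$ and $-\beta$ realize addition of $\alpha$ modulo $\alpha+\beta$, whose orbits are the residue classes modulo $\gcd(\alpha,\beta)$. So the fiber has exactly $\gcd(\alpha,\beta)$ components, which proves the first statement.

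Suppose that the moves of degree four were definable. Then for $T\ge10$ so would be the set of pairs $1\le\alpha,\beta\le T/5$ with $\gcd(\alpha,\beta)>1$. Its cardinality is asymptotic to $(1-6/\pi^2)T^2/25$. An integer-valued quasi-polynomial has rational coefficients, so this contradicts Proposition \ref{prop:bgw}.
\end{proof}

\section{Discussion and remaining questions}
\label{sec:discussion}

For each state space, Theorem \ref{thm:main} replaces infinitely many Markov basis problems by one formula. The formula is very large, because $\cP$ is large, and we do not propose it as a practical way of running the test. Theorem \ref{thm:universal} shows that any description covering all fibers and all $S$ has to encode the Graver bases of all polynomial matrices.

The best bound on the number of distinct paths in one part of a move, valid for all $T$, lies between $S$ and $O(S^3)$. For the lower bound take $T=3$ and read the states modulo $S$. The tables $\{(i,i,i+1)\mid i\in\cS\}$ and $\{(i,i+1,i+1)\mid i\in\cS\}$ form a fiber, and their difference is one of the permutation moves of \cite{th}. It would be interesting to know the true order, and to know whether $O(S)$ loops suffice in the first part of Theorem \ref{thm:loops}. The latter is the natural successor of the stronger conjecture $k_S=S$ of \cite{th}.

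Finally, for a graph $\Gamma$ with bounded Markov degree, we do not know whether $d(T)$ must be eventually periodic. Proposition \ref{prop:gcd} suggests that the answer may involve arithmetic properties of $T$.

\begin{thebibliography}{99}

\bibitem{bgw} T.~Bogart, J.~Goodrick and K.~Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. {\em Discrete Analysis}, 2017:4.

\bibitem{bgw2} T.~Bogart, J.~Goodrick and K.~Woods. Periodic behavior in families of numerical and affine semigroups via parametric Presburger arithmetic. {\em Semigroup Forum}, 102, 2021.

\bibitem{short} J.~A. De Loera, D.~Haws, R.~Hemmecke, P.~Huggins, B.~Sturmfels and R.~Yoshida. Short rational functions for toric algebra and applications. {\em J. Symbolic Comput.}, 38, 2004.

\bibitem{do} J.~A. De Loera and S.~Onn. Markov bases of three-way tables are arbitrarily complicated. {\em J. Symbolic Comput.}, 41, 2006.

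\bibitem{ds} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling from conditional distributions. {\em Ann. Statist.}, 26, 1998.

\bibitem{es} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. {\em Oper. Res. Lett.}, 34, 2006.

\bibitem{gasbarra} D.~Gasbarra, K.~Kubjas, S.~Kulathinal, N.~Kushnerchuk, F.~Mohammadi and E.~Sebag. Discrete-time, discrete-state multistate Markov models from the perspective of algebraic statistics. arXiv:2602.09619, 2026.

\bibitem{gr} M.~X. Goemans and T.~Rothvoss. Polynomiality for bin packing with a constant number of item types. {\em J. ACM}, 67, 2020.

\bibitem{ht} H.~Hara and A.~Takemura. A Markov basis for two-state toric homogeneous Markov chain model without initial parameters. arXiv:1005.1717, 2010.

\bibitem{hmty} D.~Haws, A.~Mart\'{\i}n del Campo, A.~Takemura and R.~Yoshida. Markov degree of the three-state toric homogeneous Markov chain model. arXiv:1204.3070, 2012.

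\bibitem{hmy} D.~Haws, A.~Mart\'{\i}n del Campo and R.~Yoshida. Degree bounds for a minimal Markov basis for the three-state toric homogeneous Markov chain model. arXiv:1108.0481, 2011.

\bibitem{jk} K.~Jansen and K.-M. Klein. About the structure of the integer cone and its application to bin packing. {\em Math. Oper. Res.}, 45, 2020.

\bibitem{kuo} E.~H. Kuo. Viterbi sequences and polytopes. {\em J. Symbolic Comput.}, 41, 2006.

\bibitem{ms} A.~Mansutti and M.~R. Starchak. One-parametric Presburger arithmetic has quantifier elimination. In {\em Proceedings of MFCS}, 2025.

\bibitem{noren} P.~Nor\'en. The three-state toric homogeneous Markov chain model has Markov degree two. arXiv:1207.0077, 2012.

\bibitem{ta} A.~Takemura and S.~Aoki. Some characterizations of minimal Markov basis for sampling from discrete conditional distributions. {\em Ann. Inst. Statist. Math.}, 56, 2004.

\bibitem{th} A.~Takemura and H.~Hara. Markov chain Monte Carlo test of toric homogeneous Markov chains. arXiv:1004.3599, 2010.

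\end{thebibliography}

\end{document}
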